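# AN OPTIMALITY CONDITION WITH FEW EIGENFUNCTIONS FOR EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

The $k$-th eigenvalue of an abstract elliptic problem with discrete spectrum is maximized over a convex set under finitely many regular constraints, the data being differentiable in the design. A necessary and sufficient condition for first order optimality is given, and the number $s$ of eigenfunctions it needs is estimated. If the eigenvalue is the $j$-th of $n$ equal ones, then $(s-1)(s-n+2j-2)\le\ell$, where $\ell$ counts the one-sided first variations. At an interior design with at most one active inequality, $s\le\max\{1,n-2j+2\}$, against the known bound $n-j+1$. Examples and an application to critical Riemannian metrics are included.

## 1. INTRODUCTION

Since the work of Olhoff and Rasmussen [13] on the clamped column it has been known that an optimized eigenvalue may be multiple, so that the optimality condition involves several eigenfunctions (see also [4] and [16]). Liu and Rubio [10, Theorem 2.1] proved such a condition for the first eigenvalue of an abstract problem. It uses as many eigenfunctions as the multiplicity $n$. Later work has relied mainly on the generalized gradient of Clarke (see [3]). Petrides and Tewodrose [15] treat functions of finitely many eigenvalues, and Vinokurov [19] allows the eigenvalue to touch the essential spectrum.

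The eigenfunctions in the condition are the unknowns of a nonlinear system, so one wants their number $s$ to be small. Suppose that the maximized eigenvalue is the $j$-th, counted from below, of $n$ equal ones. The best bound in terms of $n$ and $j$ known to us is
$$s\le n-j+1.$$
For matrices it follows from the subdifferential formula of Lewis [9], and for elliptic problems a count of this kind is found in [15]. The rank bounds of Barvinok [1] and Pataki [14] depend instead on the number of design variables, which is usually infinite here.

Our aim is to extend the theorem of [10] to all eigenvalues, with a converse, and to lower this count. Under the assumptions below we prove that
$$(s-1)(s-n+2j-2)\le\ell ,$$
where $\ell$ is defined in Section 2. At an interior point of the admissible set, $\ell$ is at most the number of active inequality constraints. If $\ell\le1$, as at the interior points in [10], we obtain
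$$s\le\max\{1,\ n-2j+2\}.$$
This is smaller than $n-j+1$ whenever $1<j<n$, and one eigenfunction suffices when $j>n/2$. We show that the threshold $n/2$ is exact and that the saving $n-s$ has the right order in $j$. For $j=1$ no saving is possible. We do not determine the exact worst value of $s$ for $1<j<n/2$, and we treat only a single eigenvalue of finite multiplicity.

Let $V\subset H$ be real Hilbert spaces with compact imbedding, and let $U_{ad}$ be a convex subset of a normed space $U$. For $u\in U_{ad}$ let $a(u,\cdot,\cdot)$ be a continuous, symmetric and coercive form on $V$. Let $b(u,\cdot,\cdot)$ be a continuous symmetric form on $H$ with $b(u,z,z)>0$ for $z\ne0$. We consider
$$\sup_{u\in U_{ad}\cap G}\lambda_k(u),\qquad \lambda_k(u)=\min_{F\subset V,\ \dim F=k}\ \max_{0\neq z\in F}\frac{a(u,z,z)}{b(u,z,z)},\tag{AEP}$$
where $G=\{u: f(u)=0,\ g(u)\le0\}$ and $f$, $g$ have finitely many real components.

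Fix $u^*\in U_{ad}\cap G$ and put $\lambda^*=\lambda_k(u^*)$. Let $p$ be the number of eigenvalues below $\lambda^*$, with multiplicity, and let $E$ be the eigenspace of $\lambda^*$. Put $n=\dim E$ and $j=k-p$. We assume the following.

**(A1)** As forms on $V$, the differences $a(u)-a(u^*)$ and $b(u)-b(u^*)$ have norms $O(\|u-u^*\|)$. For $z,y\in E$ the functions $a(\cdot,z,y)$ and $b(\cdot,z,y)$ are Fréchet differentiable at $u^*$ relative to $U_{ad}$.

**(A2)** The maps $f$ and $g$ are continuous near $u^*$ and have Fréchet derivatives $f'$, $g'$ at $u^*$.

We discard the inactive inequalities, so that $g(u^*)=0$.

**(A3)** The constraints are regular: if $\eta\ge0$ and $(\theta\cdot f'+\eta\cdot g')(u-u^*)\ge0$ for all $u\in U_{ad}$, then $\theta=0$ and $\eta=0$.

## 2. THE OPTIMALITY CONDITION

We begin with four lemmas on matrices. Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and the associated norm. The eigenvalues of $X$ are $\mu_1(X)\le\dots\le\mu_n(X)$, and $\pi(X)$ is the number of positive ones. For a closed convex cone $C\subset\mathbb S^n$ put
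$$\pi(C)=\max_{X\in C}\pi(X),\qquad \ell(C)=\dim\operatorname{span}C-\dim\,(C\cap-C),$$
and let $C^\circ=\{D:\langle D,X\rangle\le0\text{ for all }X\in C\}$. A *multiplier* of $C$ is a nonzero positive semidefinite element of $C^\circ$.

**Lemma 2.1.** *Let $F\neq\{0\}$ be a subspace of $\mathbb R^n$. Then $C$ has a multiplier with range in $F$ if and only if no element of $C$ is positive definite on $F$.*

Proof. If $X$ is positive definite on $F$, then $\langle D,X\rangle>0$ for every nonzero positive semidefinite $D$ with range in $F$. If $C$ contains no such $X$, the restrictions of its quadratic forms to $F$ form a convex cone which misses the open cone of positive definite forms. A separating functional gives the multiplier. □

The next lemma adapts to cones the dimension count of Boumal, Voroninski and Bandeira [2, Proposition 3.1 and Theorem 3.4]. The idea is theirs.

**Lemma 2.2.** *Let $r\geq 1$ and $\delta=n-\pi(C)\ge1$. If $C$ has no multiplier of rank at most $r$, then*
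$$\dim\operatorname{span}C\ge r(r+1)/2+\delta r .$$

Proof. Minimize $\operatorname{dist}(D,C^\circ)$ over the positive semidefinite $D$ of trace one and rank at most $r$. The minimum $\kappa$ is positive. Let $D$ be any minimizer. Moreau's decomposition gives $X\in C$ with $\|X\|=1$ and $D-\kappa X\in C^\circ$. The matrix $S=X-\kappa I$ has at least $\delta$ negative eigenvalues.

Let $P$ be the orthogonal projection onto $\operatorname{span}C$. Suppose that $D+\Delta$ is positive semidefinite of rank at most $r$. Since $\Delta-P\Delta\in C^\circ$,
$$\kappa\operatorname{tr}(D+\Delta)\le\operatorname{dist}(D+\Delta,C^\circ)\le\|\kappa X+P\Delta\|\le\kappa+\langle X,\Delta\rangle+\frac{\|P\Delta\|^2}{2\kappa}.$$
Hence
$$\langle S,\Delta\rangle+\|P\Delta\|^2/(2\kappa)\ge0.\tag{2.1}$$
If $\operatorname{rank}D<r$, the choice $\Delta=tyy^T$ with $t\downarrow0$ would make $S$ positive semidefinite. So every minimizer has rank $r$.

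Write $D=YY^T$ with $Y$ of size $n\times r$, and take $D+\Delta=(Y+tZ)(Y+tZ)^T$ in (2.1). The terms of first order in $t$ give $SY=0$. Those of second order give
$$\operatorname{tr}Z^TSZ\ge0\quad\text{whenever}\quad P(YZ^T+ZY^T)=0.\tag{2.2}$$

Consider $Z=YB+Z_-$, where $B\in\mathbb S^r$ and the columns of $Z_-$ lie in the negative spectral subspace of $S$. It suffices to show that $(B,Z_-)\mapsto P(YZ^T+ZY^T)$ is injective. On its kernel, (2.2) and $SY=0$ give $Z_-=0$. Then $YBY^T$ is orthogonal to $\operatorname{span}C$ and to $S$, and therefore to $I$. Thus $Y(I+tB)Y^T$ is a minimizer whenever $I+tB$ is positive semidefinite. If $B\ne0$, some real $t$ yields a minimizer of rank less than $r$, which is impossible. □

We also need an estimate in the opposite direction. Parity arguments for such questions appear in [6], and Pfaffian formulas for the Segre classes of a symmetric square in [8]. Here an averaging argument extracts from the Pfaffians a bound valid for every $n$.

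**Lemma 2.3.** *Let $m$ be even, $0\le m\le n$. If a subspace $L\subset\mathbb S^n$ contains no nonzero matrix of rank at most $m$, then*
$$\dim L\le(n+1)(n-m)/2.$$

Proof. Assume $m\ge2$ and let $c$ be the codimension of $L$. Over the Grassmannian of $m$-planes $R\subset\mathbb R^n$, consider the bundle $S^2R$ of symmetric matrices with range in $R$. It imbeds in the trivial bundle with fibre $\mathbb S^n/L$. So the inverse of its total Stiefel–Whitney class vanishes in degrees greater than $c-m(m+1)/2$. By the splitting principle this inverse is
$$\phi=\prod_{1\le i<i'\le m}(1+x_i+x_{i'})^{-1},$$
where the $x_i$ are the Stiefel–Whitney roots of the tautological bundle.

The cohomology of the Grassmannian modulo 2 is the ring of symmetric polynomials in the $x_i$, divided by the complete symmetric polynomials of degree greater than $n-m$ (see [12, §7]). The Schur polynomials with all parts at most $n-m$ form a basis of it, and the other Schur polynomials vanish. Hence the coordinates of $\phi$ are the coefficients, modulo 2, of the monomials $x_1^{\alpha_1}\cdots x_m^{\alpha_m}$ with $n>\alpha_1>\dots>\alpha_m\ge0$ in
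$$\prod_{i<i'}\frac{x_i-x_{i'}}{1+x_i+x_{i'}}=\operatorname{Pf}\left[\frac{x_i-x_{i'}}{1+x_i+x_{i'}}\right].$$
This equality is Schur's Pfaffian identity [11, III.8] in the variables $x_i+\frac12$.

Write $(x-y)/(1+x+y)=\sum\omega_{\alpha\beta}x^\alpha y^\beta$. For $J\subset\{0,\dots,n-1\}$ let $\Omega_J$ be the alternating matrix $(\omega_{\alpha\beta})_{\alpha,\beta\in J}$ over $\mathbb F_2$. The coefficient of the monomial with exponent set $J$ is $\operatorname{Pf}\Omega_J$. The corresponding Schur polynomial has degree $\sum_{\alpha\in J}\alpha-m(m-1)/2$. Therefore
$$c\ge m+\sum_{\alpha\in J}\alpha\qquad\text{if } |J|=m\text{ and }\Omega_J\text{ is nonsingular.}\tag{2.3}$$

Modulo 2 one has $\omega_{\alpha\beta}=\binom{\alpha+\beta}{\alpha}$, except that $\omega_{00}=0$. The Pascal matrix has determinant one, so
$$\det\Omega_{\{0,\dots,n-1\}}+\det\Omega_{\{1,\dots,n-1\}}=1 .$$
An alternating matrix of odd order is singular. Hence $\Omega_J$ is nonsingular for the one of these two sets that has even size. This set has at least $m$ elements, and their mean is at least $(n-1)/2$.

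Suppose that $|J|>m$. The inverse of $\Omega_J$ is alternating and has nonzero Pfaffian. So $J$ splits into pairs $\{\alpha,\beta\}$ with $(\Omega_J^{-1})_{\alpha\beta}\ne0$. Remove a pair whose mean is at most that of $J$. The mean of the remaining set is no smaller, and its matrix is nonsingular by Jacobi's formula for complementary minors. Repeating this we reach $|J|=m$. Now (2.3) gives $c\ge m(n+1)/2$, as required. □

**Lemma 2.4.** *Let $1\le r<n$, and let $C$ have no multiplier of rank at most $r$. If $e=n+r-1-2\pi(C)$ is positive, then $\ell(C)\ge\max\{2,re\}$.*

Proof. We use induction on $n$. Put $L=C\cap-C$ and $\delta=n-\pi(C)$. Since $e>0$ and $r<n$, we have $\delta\ge1$.

Let $0\ne X\in L$, and let its kernel $K$ have dimension $n'<n$. Let $C'$ be the closure of the cone of restrictions to $K$ of the forms in $C$. Then $\ell(C')\le\ell(C)$, and $C'$ has no multiplier of rank at most $r$.

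Some $X'\in C$ is positive definite on a subspace of $K$ of dimension $\pi(C')$. For small $t>0$, the matrix $X+tX'\in C$ is positive definite on the sum of that subspace and the positive spectral subspace of $X$. The same applies to $-X$. Hence
$$\pi(C)\ge(n-n')/2+\pi(C').\tag{2.4}$$
If $n'>r$ for some such $X$, then $n'+r-1-2\pi(C')\ge e$ by (2.4), and the induction hypothesis gives the result.

Otherwise $\pi(C')=n'$ for every such $X$, by Lemma 2.1. Then (2.4) shows that every nonzero element of $L$ has rank at least $2\delta$. There are two cases.

If $2\delta>n$, then $L=\{0\}$, and Lemma 2.2 gives $\ell(C)\ge\delta r+1$. Lemma 2.1 gives $\pi(C)\ge r$, so $e<\delta$ and the result follows.

If $2\delta\le n$, the identity $n-2\delta=r-1-e$ shows that $r\ge2$. Apply Lemma 2.2 to $C$, and Lemma 2.3 to $L$ with $m=2\delta-2$. We obtain
$$2\ell(C)\ge r(n+e+2)-(n+1)(r+1-e)=r(e+1)+(n+1)(e-1)\ge2re .$$
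Since $re\ge2$, the proof is complete. □

We return to (AEP). Identify $E$ with $\mathbb R^n$ by a $b(u^*)$-orthonormal basis. For $h\in U$ let $A(h)\in\mathbb S^n$ be the matrix of the form $(a'_u-\lambda^*b'_u)(u^*,\cdot,\cdot)(h)$ on $E$. The following expansion is classical for smoother data (cf. [16]).

**Lemma 2.5.** *Under (A1), for $1\le i\le n$ and $u\to u^*$ in $U_{ad}$,*
$$\lambda_{p+i}(u)=\lambda^*+\mu_i(A(u-u^*))+o(\|u-u^*\|).$$

Proof. The spectral theorem gives $V=V_-\oplus E\oplus V_+$ with $\dim V_-=p$. The form $q_0=a(u^*)-\lambda^*b(u^*)$ vanishes on $E\times V$, is negative definite on $V_-$, and is coercive on $V_+$.

Fix $\varepsilon>0$ and put $t=\|u-u^*\|$ and $\mu=\mu_i(A(u-u^*))$. The form $q=a(u)-(\lambda^*+\mu-\varepsilon t)b(u)$ differs from $q_0$ by $O(t)$ in norm. Choose $F\subset E$ of dimension $n-i+1$ on which $A(u-u^*)\ge\mu I$. For $z\in F$, $y\in V_+$ and small $t$,
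$$q(z+y,z+y)\ge\tfrac12\varepsilon t|z|^2-c_1t|z|\,\|y\|+c_2\|y\|^2\ge0,$$
with $c_1,c_2>0$ independent of $t$. Since $F\oplus V_+$ has codimension $p+i-1$, we get $\lambda_{p+i}(u)\ge\lambda^*+\mu-\varepsilon t$.

For the upper bound replace $\varepsilon$ by $-\varepsilon$, and choose $F$ of dimension $i$ on which $A(u-u^*)\le\mu I$. The same estimate shows that $q\le0$ on $V_-\oplus F$. □

Let $T_0$ be the convex cone generated by $U_{ad}-u^*$, and put
$$T=\{h\in T_0:\ f'h=0,\ g'h\le0\},\qquad C=\overline{A(T)},\qquad\ell=\ell(C).$$
We call linearly independent eigenfunctions $y_1,\dots,y_s\in E$, $s\ge1$, an *optimality system* if there are $\theta$ and $\eta\ge0$ such that, for all $u\in U_{ad}$,
$$\sum_{i=1}^s(a'_u-\lambda^*b'_u)(u^*,y_i,y_i)(u-u^*)\le(\theta\cdot f'+\eta\cdot g')(u-u^*).\tag{2.5}$$

**Theorem 2.1.** *Assume (A1)–(A3). The following are equivalent:*

*(a) $\lambda_k(u)\le\lambda^*+o(\|u-u^*\|)$ as $u\to u^*$ in $U_{ad}\cap G$;*

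*(b) $\mu_j(A(h))\le0$ for all $h\in T$;*

*(c) every subspace of $E$ of dimension $n-j+1$ contains an optimality system.*

*If they hold, in particular if $u^*$ is a local solution of (AEP), then the least size $s$ of an optimality system satisfies*
$$(s-1)(s-n+2j-2)\le\ell .\tag{2.6}$$
*If moreover $\ell\le1$, then*
$$s\le\max\{1,\ n-2j+2\}.\tag{2.7}$$
*When $u^*$ is an interior point of $U_{ad}$, equality holds in (2.5), and $\ell$ is at most the number of active inequality constraints.*

Proof. We first identify optimality systems with multipliers of $C$, and then apply the matrix lemmas.

*Step 1.* Consider the convex cone $\{(f'h,g'h+v):h\in T_0,\ v\ge0\}$. By (A3) it lies in no closed half-space, so it is the whole finite-dimensional space. We call this property surjectivity.

Let $\varphi$ be a linear functional which is nonpositive on $T$. The convex cone
$$\{(\varphi(h)-\tau,\ f'h,\ g'h+v):\ h\in T_0,\ \tau\ge0,\ v\ge0\}$$
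omits $(1,0,0)$. Separation gives $(\theta_0,\theta,\eta)\ne0$ with $\theta_0\ge0$, $\eta\ge0$ and $\theta_0\varphi\le\theta\cdot f'+\eta\cdot g'$ on $T_0$. By (A3) we may take $\theta_0=1$. Conversely, such an inequality implies $\varphi\le0$ on $T$.

Apply this to $\varphi(h)=\langle D,A(h)\rangle$ with $D=\sum y_iy_i^T$. It follows that independent $y_1,\dots,y_s$ form an optimality system exactly when $D$ is a multiplier of $C$. By Lemma 2.1, (c) is therefore equivalent to $\pi(C)\le n-j$, which is (b).

*Step 2: (a) implies (b).* We use the fixed point argument of Halkin [7]. By surjectivity there are $h_0,h_i^\pm\in T_0$ with $f'h_0=0$, $g'h_0<0$ and $f'h_i^\pm=\pm e_i$, where the $e_i$ are the coordinate vectors. Put $\rho(x)=\sum(x_i^+h_i^++x_i^-h_i^-)$, so that $f'\rho(x)=x$.

Let $h\in T$ with $g'h<0$. For small $t>0$, the points $u_t(x)=u^*+t(h+\rho(x))$ with $|x|\le1$ lie in $U_{ad}$. The continuous map $x\mapsto x-t^{-1}f(u_t(x))$ tends to zero uniformly on the unit ball as $t\downarrow0$. By Brouwer's theorem it has a fixed point $x_t$, and $x_t\to0$.

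Thus $u_t(x_t)=u^*+th+o(t)$ belongs to $U_{ad}\cap G$ for small $t$. Lemma 2.5 and (a) give $\mu_j(A(h))\le0$. For general $h\in T$, use $h+\varepsilon h_0$ and let $\varepsilon\downarrow0$.

*Step 3: (c) implies (a).* The pairs $(\theta,\eta)$ belonging to multipliers of trace one are bounded. Indeed, each signed coordinate vector $\xi$ has the form $(f'h,g'h+v)$ with $h\in T_0$, $v\ge0$, and then $(\theta,\eta)\cdot\xi\ge-\|A(h)\|$.

Given $u\in U_{ad}\cap G$, choose a multiplier $D$ of trace one whose range lies in the span of the last $n-j+1$ eigenvectors of $A(u-u^*)$. Then
$$\mu_j(A(u-u^*))\le\langle D,A(u-u^*)\rangle\le\theta\cdot f(u)+\eta\cdot g(u)+o(\|u-u^*\|)\le o(\|u-u^*\|).$$
Lemma 2.5 gives (a).

*Step 4.* By Step 1, $s$ is the least rank of a multiplier of $C$. If $s=1$ or $s\le n-2j+2$, both (2.6) and (2.7) hold. Otherwise apply Lemma 2.4 with $r=s-1$. Since $\pi(C)\le n-j$, we have $e\ge s-n+2j-2\ge1$. The lemma gives (2.6) and also $\ell\ge2$, which proves (2.7).

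Finally, at an interior point $T_0=U$, so (2.5) is an equality. In that case $\operatorname{span}C\subset A(\ker f')$ and $C\cap-C\supset A(\ker f'\cap\ker g')$. This gives the bound on $\ell$. □

**Remark 2.1.** The case $k=1$ contains Theorem 2.1 of [10]. Only the symmetric part of $a$ matters there, and $b$ is constant. The joint $C^1$ assumption of [10] bounds $a'_u$ near $(u^*,0,0)$, so (A1) follows by bilinearity and the mean value theorem. The coefficients $d_{ij}$ of [10] are the entries of $D$ after scaling. If (A3) fails, the inequality of [10] holds with leading multiplier zero. We need neither a predual of $U$ nor boundedness or closedness of $U_{ad}$.

## 3. SOME EXAMPLES

Every closed convex cone $C\subset\mathbb S^n$ with $\pi(C)\le n-j$ comes from a problem (AEP) with $k=j$. Take $V=H=\mathbb R^n$, $U=\operatorname{span}C$, $U_{ad}=\{X\in C:\|X\|\le1/2\}$, $a(X)=I+X$ and $b=I$, with no further constraints. Then $u^*=0$ is a global solution. It is an interior point if $C$ is a subspace.

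**Proposition 3.1.** *There are problems of this kind with the following properties.*

*(i) For any $1\le j\le n$: $s=n-j+1$.*

*(ii) For $j=1$, and for $n=2j$: $\ell=0$ and $s=n-2j+2$.*

*(iii) For any $j\le n/2$: $\ell=0$ and $s>(\lfloor n/2\rfloor-j+1)^2/n$.*

*(iv) For any $n>c_0j$, where $c_0$ is an absolute constant: $\ell=0$ and $s>n-c_0j$.*

In (i) with $n=2j-1$, the left side of (2.6) is $(j-1)^2$, while $\ell\le j(2j-1)$. So $\ell$ cannot be replaced in (2.6) by $c\ell$ with $c<1/2$. Parts (ii) and (iii) show that the threshold $j=n/2$ cannot be lowered. Part (iv) shows that the guaranteed saving $n-s$ is at most of order $j$, however large $n$ is.

Proof. (i) Let $C$ consist of the matrices whose $n-j+1$ largest eigenvalues have nonpositive sum. This is a closed convex cone with $\pi(C)\le n-j$. Let $D\ne0$ be positive semidefinite of rank at most $n-j$, and let $P$ be the projection onto its range. Then $P-n(I-P)$ belongs to $C$ and has positive product with $D$. So $D$ is not a multiplier.

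(ii) For $j=1$ take the traceless matrices, whose multipliers are the positive multiples of $I$. For $n=2j$ take the block diagonal matrices with $j$ traceless blocks of size two. A multiplier has scalar diagonal blocks, not all zero, so its rank is at least two.

(iii) Put $m=\lfloor n/2\rfloor$ and $N=(m-j+1)^2$. The $m\times m$ matrices of rank less than $j$ form an algebraic cone of codimension $N$. A generic subspace of dimension $N$ meets this cone only at zero. Map such a subspace into $\mathbb S^n$ by
$$Z\mapsto\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},$$
adding a zero row and column if $n$ is odd. Every nonzero element of the image has at least $j$ negative eigenvalues. This persists under small perturbations of a basis $X_1,\dots,X_N$.

Let $r=\lfloor N/n\rfloor$, which we may assume positive. For an $n\times r$ matrix $Y$ of norm one, the tuples $(X_i)$ orthogonal to $YY^T$ form a subspace of codimension $N$. Since $Y$ ranges over a sphere of dimension less than $N$, the union of these subspaces has measure zero. A small perturbation outside the union spans a subspace with $s\ge r+1$.

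(iv) Let $t=Kj$, where the integer $K$ is fixed below, and let $n>2t$. Let $\mathcal B\subset\mathbb S^n$ consist of the matrices whose two diagonal blocks, of sizes $t$ and $n-t$, vanish. Its dimension is $M=t(n-t)\ge tn/2$. Let $P$ be the orthogonal projection onto $\mathcal B$. Let $\Gamma:\mathbb S^n\to\mathcal B$ have independent $N(0,1/M)$ entries in orthonormal bases.

Let $\mathcal K$ be a symmetric subset of the unit sphere of $\mathbb S^n$, with Gaussian width $w=\mathsf E\sup_{X\in\mathcal K}\langle W,X\rangle$, where $W$ is standard Gaussian in $\mathbb S^n$. The matrix deviation inequality and Chevet's inequality [18, Theorems 9.1.1 and 8.7.1] give
$$\mathsf E\sup_{\mathcal K}\big|\|\Gamma X\|-1\big|\le\frac{cw}{\sqrt M},\qquad\mathsf E\sup_{\mathcal K}|\langle\Gamma X,PX\rangle|\le\frac{cw}{\sqrt M},$$
with $c$ absolute. The set $\mathcal K_q=\{X:\|X\|=1,\ \operatorname{tr}|X|\le\sqrt q\}$ has $w\le2\sqrt{qn}$, because the expected operator norm of $W$ is at most $2\sqrt n$. By Markov's inequality there is a $\Gamma$ such that
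$$\|\Gamma X\|\le c_1\ \text{ on }\mathcal K_t,\qquad \|\Gamma X\|\ge1-\frac{c_1}{\sqrt K}\ \text{ and }\ |\langle\Gamma X,PX\rangle|\le\frac{c_1}{\sqrt K}\ \text{ on }\mathcal K_{4j}.$$
Here $c_1$ is absolute and independent of $K$. Put $\Phi=\Gamma/(4c_1)$ and
$$C=\{X:\ \operatorname{tr}X=0,\ PX+\Phi X=0\}.$$

Fix $K$ so large that the estimates give $\langle PX+\Phi X,\Gamma X\rangle>0$ on $\mathcal K_{4j}$. A traceless $X$ of norm one with fewer than $j$ negative eigenvalues lies in $\mathcal K_{4j}$, hence not in $C$. Thus $\pi(C)\le n-j$.

A multiplier has the form $D=\tau I+B+\Phi^*B$ with $B\in\mathcal B$. Moreover
$$|\langle\Phi^*B,X\rangle|\le\tfrac14\|B\|\,\|X\|\qquad\text{if }\operatorname{rank}X\le t.$$
The spectrum of $B$ is symmetric about zero, so its negative part $B_-\geq 0$ has rank at most $t$ and norm $\|B\|/\sqrt2$. From $\langle D,B_-\rangle\ge0$ we get $\|B\|\le3|\tau|\sqrt t$. In particular $\tau\ne0$.

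If $\dim\ker D\ge2t$, the kernel contains a $t$-dimensional subspace of $\{0\}\times\mathbb R^{n-t}$. The projection $X$ onto this subspace satisfies $\langle D,X\rangle=\langle B,X\rangle=0$. Hence $|\tau|t\le\frac34|\tau|t$, a contradiction. So $s>n-2t$, and we take $c_0=2K$. □

## 4. SOME APPLICATIONS

For the clamped column of [4] and [10], take $V=H_0^2(0,1)$, $H=H^1_0(0,1)$ and $U_{ad}=\{u\in L^\infty(0,1):\alpha\le u\le\beta\}$ with $0<\alpha<1<\beta$. For an exponent $\nu>0$ put
$$a(u,z,y)=\int_0^1u^\nu z''y''\,dx,\qquad b(z,y)=\int_0^1z'y'\,dx,\qquad f(u)=\int_0^1u\,dx-1.$$
Assumptions (A1)–(A3) hold. After scaling, (2.5) reads
$$\int_0^1\Big[(u^*)^{\nu-1}\sum_i(y_i'')^2-\theta\Big](u-u^*)\,dx\le0 .$$
At the lower index of a double buckling load this is the known bimodal condition. At the upper index, first order optimality holds exactly when every buckling mode satisfies the condition by itself, with its own $\theta$.

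High multiplicities are common in geometry. Let $(M,\gamma)$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$. Let $\lambda=\lambda_k(\gamma)>0$ be an eigenvalue of its Laplacian $\Delta\ge0$, with eigenspace $E$. Denote by $k_-$ and $k_+$ the numbers of indices $i<k$ and $i>k$ with $\lambda_i(\gamma)=\lambda$.

Following El Soufi and Ilias [5], call $\gamma$ *critical* for $\lambda_k$ if the two one-sided derivatives of $\lambda_k$ have nonpositive product along every analytic volume preserving deformation. They proved that a critical metric is induced by a minimal immersion into a sphere with components in $E$. They proved the converse when $k_-=0$ or $k_+=0$.

**Proposition 4.1.** *The metric $\gamma$ is critical for $\lambda_k$ if and only if every subspace of $E$ of codimension $\min\{k_-,k_+\}$ contains the components of an isometric minimal immersion into a round sphere. In that case $E$ contains the components of such an immersion into a sphere of dimension at most $|k_+-k_-|$. In particular, $\gamma$ is not critical if $|k_+-k_-|<d$.*

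Proof. Let $U$ be the space of continuous symmetric 2-tensors and $U_{ad}$ a small ball about $\gamma$. Let $a(u)$ and $b(u)$ be the $H^1$ and $L^2$ inner products of the metric $u$; this shifts the spectrum by one. Put $f(u)=\operatorname{vol}(u)-\operatorname{vol}(\gamma)$. Then (A1)–(A3) hold and $\ell=0$. By [5, Lemma 2.1],
$$A(h)(z,z)=-\int_M\big\langle dz\otimes dz+\tfrac14\Delta(z^2)\,\gamma,\ h\big\rangle\,dv_\gamma .$$

By Lemma 2.5, the one-sided derivatives along a deformation with tangent $h$ are $\mu_{k_-+1}(A(h))$ and $\mu_{k_++1}(A(h))$. Every smooth $h\in T=\ker f'$ is such a tangent, as one sees by rescaling $\gamma+th$. These $h$ are dense in $T$, and $T=-T$. Criticality is therefore equivalent to (b) of Theorem 2.1 at the index for which $j=1+\min\{k_-,k_+\}$.

With $w=\sum y_i^2$, condition (2.5) says that
$$\sum_i dy_i\otimes dy_i+\tfrac14(\Delta w)\gamma=c\gamma$$
for a constant $c$. As in [5], taking the trace gives $\frac{d-2}4\Delta w+\lambda w=cd$. So $w$ is constant and $c>0$. Thus $c^{-1/2}(y_1,\dots,y_s)$ is an isometric immersion into a sphere of dimension $s-1$, and it is minimal by Takahashi's theorem [17]. Conversely, the components in $E$ of such an immersion satisfy the displayed equation and so define a multiplier.

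The assertions now follow from (c) and (2.7), since $n-2j+2=|k_+-k_-|+1$. □

The earlier count $s\le n-j+1$ bounds the dimension of the sphere only by $\max\{k_-,k_+\}$.
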